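\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\normalN}{\mathcal{N}}
\newcommand{\Mer}{\mathcal{M}}
\newcommand{\Hol}{\mathcal{O}}
\DeclareMathOperator{\Inj}{Inj}
\DeclareMathOperator{\td}{trdeg}

\title{Identifiability of deep generative models\\with arbitrary closed-form decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
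\maketitle

\begin{abstract}
We prove that deep generative models with Gaussian mixture priors are identifiable up to an affine transformation, without auxiliary information, over the class of weakly injective \emph{closed-form} decoders. A closed-form map is any finite composition of semialgebraic operations, $\exp$, $\log$, and the Gaussian distribution and quantile functions. This covers piecewise polynomial maps, attention, normalization, gating, hard routing and coupling flows, in any combination. The theorem of Kivva, Rajendran, Ravikumar and Aragam and its recent extensions require piecewise affine decoders. We impose one algebraic condition on the prior, which almost every mixture of at least $m+1$ Gaussians in $\R^m$ satisfies. Semialgebraic and explicitly invertible decoders are then identifiable without exception. Every other decoder in the class is covered outside an explicit null set of priors. Neither restriction is placed on the competing model, and neither can be removed. The proof rests on an Ax--Schanuel inequality for the Gaussian distribution function, which we establish along the way.
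\end{abstract}

\section{Introduction}
\label{sec:intro}

A learned representation can be interpreted and reproduced only to the extent that the data determine it. For unrestricted nonlinear latent variable models the data determine very little \citep{hyvarinen1999}, and the usual remedy is to observe an auxiliary variable \citep{khemakhem2020}. \citet{kivva2022} showed that no such variable is needed when the prior is a Gaussian mixture and the decoder is piecewise affine.

Their argument depends on the second assumption from the outset. Two piecewise affine decoders are locally related by an affine map, and analytic continuation of the prior makes this relation global. A single normalization layer, multiplicative gate or softmax destroys the first step. The conclusion can fail as well, already for cubic polynomials (Example~\ref{ex:cubic}). In this paper we show that a prior with enough components \emph{forces} the local relation to be affine, whatever the architectures of the two decoders.

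\paragraph{Overview}
We study the model
\begin{equation}\label{eq:model}
X=f(Z)+\varepsilon,\qquad X\in\R^n,\quad Z\in\R^m,
\end{equation}
where $Z$ follows a Gaussian mixture model (GMM) with $J$ components, $\varepsilon$ is independent Gaussian noise, and $f$ is closed-form (Definition~\ref{def:circuit}). Only the law of $X$ is given. The latent dimension, the number of components and the architecture are unknown. This class of decoders is large enough to contain the Darmois construction, the standard counterexample in nonlinear ICA. That construction has the parameters of the prior built into the decoder. We call such a coincidence a \emph{resonance}, and show that for the priors we consider, identifiability can fail only at a resonance.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Class of decoders & Assumptions on the true model & Identified & Result\\
\midrule
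semialgebraic & none & $m$ and $J$ & Prop.~\ref{prop:all}\\
closed-form & \ref{S}, and \ref{I} or \ref{N} & $P(Z)$, up to an affine map & Thm.~\ref{thm:main}(a)\\
\quad continuous, injective & the same & $P(Z)$ and $f$, up to an affine map & Thm.~\ref{thm:main}(c)\\
\bottomrule
\end{tabular}
\caption{Main guarantees. Decoders are weakly injective throughout. By Theorem~\ref{thm:generic}, for every decoder, \ref{S} and \ref{N} hold for almost every prior with $J\ge m+1$.}
\label{tab:summary}
\end{table}

\paragraph{Contributions}
Our main results are Theorems~\ref{thm:main} and~\ref{thm:generic}; see Table~\ref{tab:summary}. They are built from three ingredients:
\begin{enumerate}
\item An Ax--Schanuel inequality that treats $\exp$ and the Gaussian distribution function together (Theorem~\ref{thm:ax}).
\item A separation argument, showing that the true latent variables can be expressed in finite terms in those of any competing model, even when $f$ has no explicit inverse (Lemma~\ref{lem:up}).
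\item A descent argument, which uses positivity of the mixture weights to remove the transcendental operations from this expression one at a time, until it is affine (Lemma~\ref{lem:down}).
\end{enumerate}

\paragraph{Related work}
The closest work is \citet{kivva2022}. For piecewise affine decoders they identify the prior under weak injectivity, and the decoder under continuity and injectivity. \citet{xu2026} allow degenerate components. \citet{wu2026} allows discontinuous and nowhere injective decoders under symmetry-breaking conditions. Both keep the decoder piecewise affine. The restriction matters in applications: \citet{letzelter2026} note that it excludes their ELU decoder. For priors satisfying our condition \ref{S}, Theorem~\ref{thm:main} contains the guarantees of \citet{kivva2022} for ReLU and leaky-ReLU networks, and extends both the true and the competing decoder far beyond them. It does not replace the piecewise affine theory for other priors or for nowhere injective decoders.

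Results for other nonlinear decoders use different information. \citet{khemakhem2020}, \citet{sorrenson2020} and \citet{buchholz2023} observe labels or environments. \citet{ahuja2023} treat polynomial decoders whose coefficient matrix has full column rank, so $n$ must be at least the number of monomials. \citet{manring2026} treat analytic decoders by exploiting kinks in Laplace-like source densities, which a GMM does not have.

Our tools come from differential algebra. Theorem~\ref{thm:ax} extends the inequality of \citet{ax1971} by his method of invariant differential forms; see \citet{bscfn2021} for a general theory of such inequalities. The counting in Lemma~\ref{lem:tight} is the predimension calculus of \citet{hrushovski1993}, applied to exponentiation by \citet{zilber2005} and \citet{kirby2009}. Descent through a tower of extensions goes back to Liouville; see \citet{rosenlicht1976} and \citet{risch1979}.

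\section{Preliminaries}
\label{sec:prelim}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. A function is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many real polynomial equations and inequalities. It need not be continuous.

\begin{definition}\label{def:circuit}
A \emph{circuit} is a finite sequence of functions $\R^m\to\R$, called \emph{gates}, that begins with the coordinates $z_1,\dots,z_m$. Each later gate is a semialgebraic function of earlier gates, or is one of $e^t$, $\log t$, $\Phi(t)$, $\Phi^{-1}(t)$ for an earlier gate $t$ with values in the appropriate domain. A map is \emph{closed-form} if its coordinates are gates of a circuit. The \emph{exponents} of the circuit are the inputs of its $\exp$ gates, the outputs of its $\log$ gates, and the functions $b^2/2$, where $b$ is the input of a $\Phi$ gate or the output of a $\Phi^{-1}$ gate.
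\end{definition}

\paragraph{Generative model}
In \eqref{eq:model} we take $\varepsilon\sim\normalN(0,\sigma^2I)$ with $\sigma\ge0$ known, and assume:
\begin{enumerate}[label=(P1)]
\item\label{P1} $Z$ has law $P=\sum_{j=1}^J\lambda_j\normalN(\mu_j,\Sigma_j)$, with $\lambda_j>0$, $\Sigma_j\succ0$ and distinct components.
\end{enumerate}
\begin{enumerate}[label=(F1)]
\item\label{F1} $f$ is closed-form. We fix any one circuit that computes it.
\end{enumerate}
The density of $P$ is
\[
p(z)=\sum_{j=1}^J\kappa_je^{-q_j(z)},\qquad q_j(z)=\tfrac12(z-\mu_j)^T\Sigma_j^{-1}(z-\mu_j),\qquad \kappa_j>0 .
\]
Finite Gaussian mixtures determine their weights and components \citep{yakowitz1968}. Identifying $P$ therefore identifies the joint law of $Z$ and the hidden label $U\in\{1,\dots,J\}$, up to relabelling.

\paragraph{Expressive power}
Affine layers, skip connections, products, ReLU, splines, max pooling, top-$k$ routing and layer normalization are semialgebraic. Softmax attention and the sigmoid, tanh, softplus, ELU, SiLU and Mish activations also use $\exp$ and $\log$, and GELU is $t\,\Phi(t)$. Any feedforward combination of these, of any size and with any real weights, satisfies \ref{F1}.

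\paragraph{Identifiability}
A \emph{competitor} of $(P,f)$ is a pair $(P',g)$ satisfying \ref{P1} and \ref{F1} that gives the same law of $X$. Its parameters are written with primes, and its latent variable is written $y\in\R^{m'}$. Since the characteristic function of $\varepsilon$ has no zeros, a competitor satisfies $f_\sharp P=g_\sharp P'$. We seek an invertible affine map $h$ with $P'=h_\sharp P$ and $g=f\circ h^{-1}$. Every such $h$ produces a competitor, so this ambiguity is unavoidable.

\section{Main results}
\label{sec:main}

We begin with a consequence of Theorems~\ref{thm:main} and~\ref{thm:generic} that needs no further definitions.

\begin{cor}\label{cor:preview}
Let $f:\R^m\to\R^n$ be any continuous injective closed-form map, and let $J\ge m+1$. For all weights and almost all means and covariances, $(P,f)$ is identifiable up to an affine transformation among all Gaussian mixture priors and all continuous injective closed-form decoders.
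\end{cor}

\subsection{Possible assumptions on $f$}

Let $\Inj(f)=\{z: f^{-1}(f(z))=\{z\}\}$.
\begin{enumerate}[label=(F2)]
\item\label{F2} $f$ is \emph{weakly injective}: $\Inj(f)$ has nonempty interior.
\end{enumerate}
For continuous maps this follows from the condition of the same name in \citet{kivva2022}. The true model must also satisfy one of two further conditions. The first involves the decoder alone.
\begin{enumerate}[label=(I)]
\item\label{I} (Explicit inverse) Every point near which $f$ is an analytic embedding has a neighbourhood on which $e\circ f$ is the identity, for some closed-form $e:\R^n\to\R^m$.
\end{enumerate}

\begin{definition}
A \emph{system of branches} of $f$ consists of analytic diffeomorphisms $\psi_1,\dots,\psi_s$ from a connected open set $O\subseteq\R^m$ onto disjoint open subsets of $\R^m$, such that $f\circ\psi_1=\dots=f\circ\psi_s$, and on each $\psi_a(O)$ all gates are analytic and $f$ is an embedding. Its \emph{exponent space} $V$ is the $\Q$-span, modulo constant functions, of the functions $u\circ\psi_a$, where $u$ is an exponent of $f$ and $1\le a\le s$.
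\end{definition}

\begin{enumerate}[label=(N)]
\item\label{N} (Nonresonance) For every system of branches, the $sJ$ functions $q_j\circ\psi_a$ are pairwise distinct modulo constants and $V$.
\end{enumerate}
If $f$ is injective then $s=1$. In that case \ref{N} says that no difference $q_i-q_j$ with $i\neq j$ agrees on an open set with a constant plus a \emph{rational} combination of the exponents.

\subsection{Possible assumptions on $Z$}

\begin{enumerate}[label=(S)]
\item\label{S} (Separating prior) Each coordinate $z_i$ is a rational function of $q_1,\dots,q_J$, and is a root of a monic polynomial with coefficients in $\R[q_1,\dots,q_J]$.
\end{enumerate}
Geometrically, $z\mapsto(q_1(z),\dots,q_J(z))$ is a finite and generically one-to-one map on $\CC^m$. For instance, \ref{S} holds if the components share a covariance matrix and the means affinely span $\R^m$, because each $z_i$ is then an affine function of the differences $q_j-q_1$.

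To recover individual coordinates we use a condition of \citet{kivva2022}.
\begin{enumerate}[label=(P2)]
\item\label{P2} All $\Sigma_j$ are diagonal, and some $\Sigma_i\Sigma_j^{-1}$ has distinct diagonal entries.
\end{enumerate}

\subsection{Main identifiability results}

\begin{theorem}\label{thm:main}
Let $(P,f)$ satisfy \ref{P1}, \ref{F1}, \ref{F2}, \ref{S}, and at least one of \ref{I} and \ref{N}. Let $(P',g)$ be any competitor with $g$ weakly injective. Then $m'=m$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $P'=h_\sharp P$ for an invertible affine map $h$.
\item If the identity is the only invertible affine map preserving $P$, then $g=f\circ h^{-1}$ almost everywhere on $\Inj(g)$. This applies whenever the weights $\lambda_j$ are distinct.
\item If $f$ and $g$ are continuous and injective, then $h$ in (a) can be chosen so that $g=f\circ h^{-1}$ everywhere.
\item If $P$ satisfies \ref{P2} and $P'$ has diagonal covariances, then every $h$ in (a) is a composition of a permutation, a scaling and a translation.
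\end{enumerate}
\end{theorem}

The competitor need not satisfy \ref{S}, \ref{I} or \ref{N}. It may be arbitrarily large, and may be designed with full knowledge of $(P,f)$. The next result shows that the assumptions on the true model exclude no decoder satisfying \ref{F1} and \ref{F2}.

\begin{theorem}\label{thm:generic}
Let $J\ge m+1$. Let the means be unrestricted, and let the covariances range over one of four families: unrestricted, diagonal, multiples of the identity, or shared by all components.
\begin{enumerate}[label=(\alph*)]
\item \ref{S} holds for Lebesgue-almost all means and covariances.
\item For every closed-form $f$, \ref{N} holds for almost all means and covariances.
\item For every injective closed-form $f$, there is a countable set of polynomials such that \ref{N} holds unless some $q_i-q_j$ with $i\ne j$ belongs to this set up to an additive constant.
\end{enumerate}
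\end{theorem}

Within the semialgebraic class, the discrete latent structure is identifiable even without \ref{S}.

\begin{prop}\label{prop:all}
Let $P$ be any prior satisfying \ref{P1}, and let $(P',g)$ be a competitor of $(P,f)$. If $f$ and $g$ are semialgebraic and weakly injective, then $m'=m$ and $J'=J$. If they are injective, then for $f_\sharp P$-almost every $x$ the posterior probabilities $\Pr(U=j\mid f(Z)=x)$ agree with those of the competitor, up to a permutation that may depend on $x$.
\end{prop}

\begin{remark}
If $m,m'<n$, the noise level need not be known. Indeed, $\sigma<\sigma'$ would make $f_\sharp P$ the convolution of $g_\sharp P'$ with a nondegenerate Gaussian, whereas $f(\R^m)$ is a null set. The case $\sigma'<\sigma$ is symmetric.
\end{remark}

\subsection{Special cases}

In each of the following cases, Theorem~\ref{thm:main} applies under explicit conditions on the prior that do not involve the weights of the decoder.

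\paragraph{Semialgebraic decoders}
If a semialgebraic map is injective on a ball, then its inverse on the image of that ball, extended by zero, is semialgebraic. So \ref{I} always holds. Every prior satisfying \ref{S} is thus identifiable under \emph{every} weakly injective semialgebraic decoder, including piecewise polynomial and rational maps of any degree.

\paragraph{Normalizing flows}
Affine coupling and autoregressive layers with closed-form conditioners have closed-form inverses. Injective affine layers, monotone rational splines, and the leaky-ReLU, tanh, sigmoid, softplus and ELU activations have closed-form left inverses. Every composition of these satisfies \ref{I}.

\paragraph{Smooth residual networks}
Consider an injective network built from affine layers, skip connections and tanh, sigmoid, softplus, SiLU or Mish units. Its exponents are analytic on $\R^m$ and grow at most linearly. A resonance would extend to all of $\R^m$ and force $q_i-q_j$ to grow at most linearly. Hence \ref{N} holds whenever the covariances are pairwise distinct.

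\subsection{Counterexamples}
\label{sec:counter}

\begin{ex}[Some condition on the prior is needed]\label{ex:cubic}
Identify $\R^2$ with $\CC$ and let $P=P'=\normalN(0,I)$. The cubic homeomorphisms $f(z)=(1+i|z|^2)z$ and $g(z)=(1-i|z|^2)z$ differ by a radius-dependent rotation, as in \citet{hyvarinen1999}, so $f_\sharp P=g_\sharp P$. An affine equivalence would be orthogonal, and comparing linear terms shows that it would be the identity. But $f\ne g$.
\end{ex}

\begin{ex}[For a shared covariance, \ref{S} is exact]\label{ex:shared}
Suppose that $J\ge2$ components share a covariance and their means do not affinely span $\R^m$. After an affine change of variables, $Z=(\tilde Z,Z_m)$, where $Z_m\sim\normalN(0,1)$ is independent of $\tilde Z\sim\sum_j\lambda_j\normalN(\tilde\mu_j,I)$. Let $\pi_j(\tilde z)$ be the posterior probability of component $j$, and let $\Lambda_j=\lambda_1+\dots+\lambda_j$. For $y=(\tilde y,y_m)$ with $\Lambda_{j-1}<\Phi(y_m)<\Lambda_j$, set
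\[
t=\frac{\Phi(y_m)-\Lambda_{j-1}}{\lambda_j},\qquad \tilde z=\tilde y+\tilde\mu_j,\qquad
g(y)=\Big(\tilde z,\ \Phi^{-1}\Big(\sum_{i<j}\pi_i(\tilde z)+t\,\pi_j(\tilde z)\Big)\Big).
\]
Put $g=0$ on the remaining hyperplanes. This map is closed-form and injective off those hyperplanes, so it is weakly injective. If $y\sim\normalN(0,I)$, then given $\tilde z$ the index $j$ has law $\pi(\tilde z)$ and $t$ is an independent uniform variable. The argument of $\Phi^{-1}$ is therefore uniform given $\tilde z$, and $g_\sharp\normalN(0,I)=P$. So even $J$ is not identifiable when $f$ is the identity. In particular, the bound $J\ge m+1$ is optimal for this family.
\end{ex}

\begin{ex}[\ref{I} and \ref{N} cannot both be dropped]
For any GMM $P$, let $f_i(z)=\Pr(Z_i\le z_i\mid Z_1=z_1,\dots,Z_{i-1}=z_{i-1})$. This is the Darmois construction \citep[see][]{hyvarinen1999}. Each $f_i$ is a softmax-weighted sum of values of $\Phi$ at affine functions. Thus $f$ is a closed-form diffeomorphism onto $(0,1)^m$, and $f_\sharp P$ is uniform whatever $P$ is.
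\end{ex}

\begin{ex}[Weak injectivity of the competitor cannot be dropped]
Let $P$ be any GMM, and define $j$ and $t$ as in Example~\ref{ex:shared}. The map $y\mapsto f\big(\mu_j+\Sigma_j^{1/2}(\tilde y,\Phi^{-1}(t))\big)$ is closed-form and sends $\normalN(0,I)$ to $f_\sharp P$.
\end{ex}

\section{Conclusion}

A Gaussian mixture with more components than latent dimensions can identify a generative model across all closed-form architectures at once. Several questions remain. Condition \ref{S} is exact for a shared covariance, but we do not know the smallest sufficient number of components when the covariances vary. Periodic activations and general implicit layers lie outside our class. Finally, our results concern exact equality of distributions and give no finite-sample rates.

\appendix

\section{Proof outline}

The argument has five parts.
\begin{enumerate}
\item (Appendix~\ref{app:local}) Equality of the observed laws gives a local identity between analytic densities.
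\item (Appendix~\ref{app:ax}) An Ax--Schanuel inequality controls the algebraic relations among the gates of the two decoders.
\item (Appendix~\ref{app:Z}) The local changes of latent variables are affine. This proves Theorem~\ref{thm:main}(a) and (d). The same tools prove Proposition~\ref{prop:all}.
\item (Appendix~\ref{app:f}) The local affine maps coincide, which proves Theorem~\ref{thm:main}(b) and (c).
\item (Appendix~\ref{app:generic}) The assumptions hold generically, which proves Theorem~\ref{thm:generic}.
\end{enumerate}

\section{Reduction to a local identity of densities}
\label{app:local}

The real field with $\exp$ and $\Phi$ is o-minimal, because these are Pfaffian functions on $\R$ \citep{wilkie1999}. Every gate is definable in this structure. We use the following standard facts \citep{vdd1998}. Definable sets decompose into finitely many $C^1$ cells. Definable maps do not increase dimension, and injective ones preserve it. A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$. The discrete fibres of a definable map are finite and of bounded size. In particular, a definable subset of $\R^m$ with empty interior is null and nowhere dense.

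\begin{lemma}\label{lem:good}
Every circuit has a dense open definable set of \emph{good points}, at which all gates are analytic and the germ of each semialgebraic gate is algebraic over the field generated by $\R$ and the germs of the earlier gates.
\end{lemma}
\begin{proof}
Use induction on the gates. The four transcendental operations preserve analyticity. For a semialgebraic function $F$ on $\R^k$, cylindrical decomposition and stratification \citep[Chapters 2 and 9]{bcr1998} give a finite partition of $\R^k$ into semialgebraic analytic submanifolds with the following property. On each of them $F$ is analytic and satisfies an equation $\sum_{i=0}^{d}c_i(t)F(t)^i=0$, where the $c_i$ are polynomials and $c_d$ has no zero on that submanifold. Take the interiors of the preimages of these submanifolds under the earlier gates. Their union is dense and definable. Intersect it with the previous set of good points.
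\end{proof}

\begin{lemma}\label{lem:chart}
Let $f,g$ be weakly injective closed-form maps with $f_\sharp P=g_\sharp P'$. Then $m=m'$. Every point of $\Inj(g)$ outside a definable set of dimension less than $m$ lies in an open ball $O\subseteq\Inj(g)$ with the following properties. The points of $O$ are good for $g$, and $g$ is an embedding on $O$. There is a system of branches $\psi_1,\dots,\psi_s$ of $f$ on $O$, with $s\geq 1$ and values in the good points of $f$, such that $f\circ\psi_a=g$ and
\begin{equation}\label{eq:density}
p'(y)=\sum_{a=1}^s\sum_{j=1}^J\kappa_j\,e^{-q_j(\psi_a(y))}\,\Big|\det\frac{\partial\psi_a}{\partial y}\Big|\qquad(y\in O).
\end{equation}
\end{lemma}
We call such a ball a \emph{chart}.
\begin{proof}
If $m<m'$, then $\Inj(g)\cap g^{-1}(f(\R^m))$ has dimension less than $m'$ and is $P'$-null. This is impossible, since $P'(\Inj(g))>0$ and $g_\sharp P'$ is concentrated on $f(\R^m)$. By symmetry, $m=m'$.

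Call a good point \emph{regular} if the decoder has rank $m$ there. The image of the non-regular points of either decoder has dimension less than $m$. Let $Y=f(\R^m)\cup g(\R^m)$. By the facts above, there is a closed definable set $Y_0$ of dimension less than $m$ such that $Y\setminus Y_0$ is an $m$-dimensional $C^1$ submanifold, all preimages of its points under $f$ and $g$ are regular, and the number of preimages under $f$ is finite and locally constant on it.

Discard from $\Inj(g)$ its boundary and its intersection with $g^{-1}(Y_0)$. Both have dimension less than $m$. Let $y_0$ be a remaining point. By the inverse function theorem, $g$ near $y_0$, and $f$ near each of the $s$ preimages of $g(y_0)$, are diffeomorphisms onto neighbourhoods of $g(y_0)$ in $Y$. This defines $\psi_1,\dots,\psi_s$ on a small ball $O$. They are analytic, as one sees by projecting to $m$ suitable output coordinates. They account for all of $f^{-1}(g(O))$, since the number of preimages is constant. Thus $P'(D)=\sum_aP(\psi_a(D))$ for Borel $D\subseteq O$, which gives $s\ge1$ and \eqref{eq:density}.
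\end{proof}

\section{An Ax--Schanuel inequality for the Gaussian distribution function}
\label{app:ax}

Fix a point of $\R^m$. Let $\Hol$ be the ring of holomorphic germs in $m$ variables at that point, and let $\Mer$ be its field of fractions. A \emph{coordinate system} is a tuple $\xi\in\Hol^m$ with invertible Jacobian at the point.

A \emph{pair} $(A,B)$ consists of a finite-dimensional $\Q$-subspace $A\subset\Hol/\CC$ and a finite set $B$ of nonconstant elements of $\Hol$, taken up to sign, such that $b^2\in A$ for all $b\in B$. We write $u\in A$ when the class of the germ $u$ lies in $A$. Let $K_\xi(A,B)$ be the field of all elements of $\Mer$ that are algebraic over
\[
\CC\big(\xi,\ u,\ e^u,\ \Phi(b)\ :\ u\in A,\ b\in B\big),
\]
and put $d(A,B)=m+\dim_\Q A+|B|$. The choice of signs is irrelevant, as $\Phi(-b)=1-\Phi(b)$. Transcendence degrees are taken over $\CC$.

\begin{theorem}\label{thm:ax}
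For every pair and every coordinate system, $\td K_\xi(A,B)\ge d(A,B)$. If equality holds, then $K_\xi(A,B)$ is closed under the derivations $\partial/\partial\xi_i$.
\end{theorem}

For $B=\emptyset$ the inequality is due to \citet{ax1971}. We use the following result \citep[Proposition~4]{rosenlicht1976}. Suppose that $c_1,\dots,c_k\in\CC$ are linearly independent over $\Q$, that $v_1,\dots,v_k\in\Mer\setminus\{0\}$ and $u\in\Mer$, and that $\sum_lc_l\,dv_l/v_l=du$ as K\"ahler differentials over $\CC$. Then every $v_l$ is constant.

\begin{proof}
Throughout, $d$ denotes the K\"ahler differential of $\Mer$ over $\CC$. Thus elements of $\Mer$ are algebraically independent exactly when their differentials are linearly independent over $\Mer$. Each $\partial=\partial/\partial\xi_i$ acts on forms by $L_\partial(a\,dv)=(\partial a)\,dv+a\,d(\partial v)$. Call a form \emph{invariant} if every $L_\partial$ annihilates it. Invariant forms that are dependent over $\Mer$ are dependent over $\CC$: take a shortest relation, normalize one coefficient to $1$, and apply each $L_\partial$.

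For $u\in A$ and $b\in B$ define
\[
\eta_u=\frac{d(e^u)}{e^u}-du,\qquad \zeta_b=d(\Phi(b))-\phi(b)\,db+\Phi(b)\,\eta_{b^2/2}.
\]
The form $\eta_u$ is closed, invariant, and $\Q$-linear in the class of $u$. From $d(\phi(b))=-\phi(b)(\eta_{b^2/2}+b\,db)$ we obtain
\[
L_\partial\big(d(\Phi(b))-\phi(b)\,db\big)=-\partial(\Phi(b))\,\eta_{b^2/2}.
\]
Hence $\zeta_b$ is invariant. The same formula for $d(\phi(b))$ gives
\begin{equation}\label{eq:dzeta}
d\zeta_b=\zeta_b\wedge\eta_{b^2/2}.
\end{equation}
Let $u_1,\dots,u_k$ be a basis of $A$ and put $\eta_i=\eta_{u_i}$. We show that the $\eta_i$ and $\zeta_b$ are linearly independent over $\Mer$.

\emph{Step 1: the $\eta_i$ are independent.} Suppose $\sum_ia_i\eta_i=0$ with $a_i\in\CC$. Write $a_i=\sum_ln_{il}c_l$ with integers $n_{il}$ and $\Q$-independent $c_l$. By Rosenlicht's result, each $\exp(\sum_in_{il}u_i)$ is constant. So all $n_{il}$ vanish.

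\emph{Step 2: reduction to a single exponent.} Suppose that
\begin{equation}\label{eq:relation}
\sum_{b\in B_0}c_b\zeta_b=\nu\in\operatorname{span}_\CC(\eta_1,\dots,\eta_k),\qquad c_b\in\CC\setminus\{0\},
\end{equation}
with $B_0\subseteq B$ nonempty and minimal. Write $\eta_{b^2/2}=\sum_ir_{bi}\eta_i$ with $r_{bi}\in\Q$. Applying $d$ and using \eqref{eq:dzeta} gives
\begin{equation}\label{eq:wedge}
\sum_{i=1}^k\Big(\sum_{b\in B_0}c_br_{bi}\zeta_b\Big)\wedge\eta_i=0 .
\end{equation}
Wedging with all $\eta_l$, $l\ne i$, shows that $\sum_bc_br_{bi}\zeta_b$ lies in the $\Mer$-span of $\eta_1,\dots,\eta_k$. By invariance it lies in their $\CC$-span. Fix $b_0\in B_0$ and subtract $r_{b_0i}$ times \eqref{eq:relation}. Minimality gives $r_{bi}=r_{b_0i}$ for all $b\in B_0$ and all $i$. Hence $b^2-b_0^2$ is constant for $b\in B_0$, and this constant is nonzero for $b\ne b_0$. With $u=b_0^2/2$, equation \eqref{eq:wedge} now reads $\nu\wedge\eta_u=0$. As $\eta_u\neq0$, we get $\nu=a\eta_u$ with $a\in\CC$.

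\emph{Step 3: an impossible differential equation.} Put $T=e^u\big(\sum_{b\in B_0}c_b\Phi(b)-a\big)$. The quantities $\tilde c_b=c_b\phi(b)e^u$ are nonzero constants, and $b\,db=du=b_0\,db_0$. Multiplying \eqref{eq:relation} by $e^u$ therefore gives
\[
dT=\Big(b_0T+\sum_{b\in B_0}\tilde c_b\,\frac{b_0}{b}\Big)\,db_0 .
\]
So $T$ is algebraic over $\CC(b_0)$, and the bracket is its derivative with respect to $b_0$. Take the normalized trace to $\CC(b_0)$ from a finite extension containing $T$ and $B_0$. The trace commutes with differentiation. It annihilates $1/b$ for $b\neq b_0$, since $b_0^2$ plus a nonzero constant is not a square in $\CC(b_0)$. We obtain a rational function $R$ with
\[
R'(t)=tR(t)+\tilde c_{b_0}.
\]
At a pole of $R$ the left side would have a pole of higher order than the right side, so $R$ is a polynomial. Comparing degrees gives $R=0$, which contradicts $\tilde c_{b_0}\ne0$. This proves independence.

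\emph{Step 4: counting.} Let $K=K_\xi(A,B)$. The $\Mer$-linear map $dv\mapsto(\partial v/\partial\xi_i)_{i\le m}$ annihilates all $\eta_i$ and $\zeta_b$, and sends $d\xi_1,\dots,d\xi_m$ to the standard basis. So these $d(A,B)$ forms together are independent. They lie in the $K$-span of $dK$, which has dimension $\td K$. This proves the inequality. In case of equality they are a $K$-basis, and for $v\in K$ the coefficient of $d\xi_i$ in $dv$ is $\partial v/\partial\xi_i$. This derivative therefore lies in $K$.
\end{proof}

Call a pair \emph{tight over $\xi$} if equality holds in Theorem~\ref{thm:ax}. A \emph{chain} is a finite increasing sequence of tight pairs in which $\dim A$ grows by at most one at each step.

\begin{lemma}\label{lem:tight}
Let $(A,B)$ be tight over $\xi$, and let $K=K_\xi(A,B)$.
\begin{enumerate}[label=(\alph*)]
\item If $w$ is a coordinate system with entries in $K$, then $K_w(A,B)=K$. In particular the pair is tight over $w$.
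\item If $u\in\Hol$ and either $u\in K$ or $e^u\in K$, then $(A+\Q u,B)$ is tight.
\item If $(A',B')$ is also tight over $\xi$, then so is $(A+A',B\cup B')$, and
\[
K\cap K_\xi(A',B')=K_\xi(A\cap A',B\cap B').
\]
\item Let $A^+$ be spanned by $A$ and finitely many elements of $K\cap\Hol$. For every $\Q$-linear map $\chi:A^+\to\Q$ vanishing on $A$, there is a derivation $\delta$ of $K_\xi(A^+,B)$ that vanishes on $K$ and satisfies $\delta e^u=\chi(u)e^u$ for all $u\in A^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $K_w(A,B)\subseteq K$, and Theorem~\ref{thm:ax} shows that the transcendence degrees agree. Both fields are algebraically closed in $\Mer$, so they coincide.

(b) If $u\notin A$, then $d$ grows by one and the transcendence degree by at most one. Apply Theorem~\ref{thm:ax}.

(c) Let $K'=K_\xi(A',B')$. Let $K_\vee,d_\vee$ and $K_\wedge,d_\wedge$ be the fields and counts of $(A+A',B\cup B')$ and $(A\cap A',B\cap B')$. The field $K_\vee$ is algebraic over the compositum $KK'$, and $K_\wedge\subseteq K\cap K'$. Hence
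\[
d_\vee+d_\wedge\le\td K_\vee+\td K_\wedge\le\td KK'+\td(K\cap K')\le\td K+\td K'=d_\vee+d_\wedge .
\]
All the inequalities are equalities. So $\td K_\vee=d_\vee$, and $K\cap K'$ is algebraic over $K_\wedge$, hence equal to it.

(d) Let $u_1,\dots,u_k\in K$ represent a basis of $A^+/A$. By (b), $e^{u_1},\dots,e^{u_k}$ is a transcendence basis of $K_\xi(A^+,B)$ over $K$. Define $\delta$ on this basis by the stated formula, and extend it. For any $u\in A^+$, a positive integer power of $e^u$ is a Laurent monomial in the $e^{u_i}$ times an element of $K$. The formula for $\delta e^u$ follows.
\end{proof}

\begin{lemma}\label{lem:circuit}
Let $\xi$ be a real analytic coordinate system whose value at the base point is a good point of a circuit. Evaluate the gates at $\xi$. Let $A_i$ be spanned by the exponents of the first $i$ gates. Let $B_i$ consist of the nonconstant inputs of $\Phi$ gates and nonconstant outputs of $\Phi^{-1}$ gates among them. Then the pairs $(A_i,B_i)$ form a chain over $\xi$, and $K_\xi(A_i,B_i)$ contains the first $i$ gates.
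\end{lemma}
\begin{proof}
The pair $(0,\emptyset)$ is tight. A semialgebraic gate lies in the current field by Lemma~\ref{lem:good}. The $\exp$ and $\log$ gates are covered by Lemma~\ref{lem:tight}(b). Consider a $\Phi$ gate with input $b$, or a $\Phi^{-1}$ gate with output $b$. If $b$ is constant or already belongs to the current set $B$, nothing changes. Otherwise $|B|$ grows by one. One of $b$ and $\Phi(b)$ is in the current field, so adjoining both raises the transcendence degree by at most one. Adjoining $e^{b^2/2}$ raises it by at most the growth of $\dim A$. Theorem~\ref{thm:ax} shows that the new pair is tight.
\end{proof}

\section{Identifiability of $Z$ up to an affine transformation}
\label{app:Z}

\begin{theorem}\label{thm:local}
Under the assumptions of Theorem~\ref{thm:main}, every chart has exactly one branch $\psi$. This branch is the restriction of an invertible affine map, and $\psi_\sharp P'=P$.
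\end{theorem}

\subsection{Technical lemmas}

We first collect the consequences of \ref{S} that we need.

\begin{lemma}\label{lem:S}
Assume \ref{S}.
\begin{enumerate}[label=(\alph*)]
\item For every $r\in\R^J$, the field $\R(z)$ is algebraic over the subfield generated by $\R$ and the polynomials $\sum_jc_jq_j$ with $c\in\R^J$ and $c^Tr=0$.
\item If $\psi$ is a real analytic local diffeomorphism on a ball and each $q_j\circ\psi$ is a polynomial of degree at most two, then $\psi$ is affine.
\item The invertible affine maps preserving $P$ form a finite group. It is trivial if the weights are distinct.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The case $r=0$ is part of \ref{S}. Otherwise call the subfield $k$, and let $\ell=\sum_jc_jq_j$ with $c^Tr=1$. Then $q_j-r_j\ell\in k$ for all $j$, so $\R(z)=k(\ell)$. Suppose that $\ell$ is transcendental over $k$. For $t\in\R$, the $k$-automorphism $\ell\mapsto\ell+t$ sends $q_j$ to $q_j+r_jt$. It preserves $\R[q_1,\dots,q_J]$, and hence the integral closure of this ring in $\R(z)$, which is $\R[z]$ by \ref{S}. The images of $z_1,\dots,z_m$ thus form a real polynomial map $H_t$ with $q_j\circ H_t=q_j+r_jt$. Choose $j$ and $t$ with $r_jt<0$. Then $q_j(H_t(\mu_j))<0$, which is impossible.

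(b) Since $\psi$ has open image, composition with $\psi$ is defined and injective on $\R(z)$. By \ref{S}, each coordinate of $\psi$ lies in $\R(y)$ and is integral over $\R[y]$. It is therefore a polynomial. Since $\Sigma_1\succ0$, the degree of $q_1\circ\psi$ is twice the largest degree of these polynomials.

(c) Such a map $T$ permutes the components and preserves their weights. If it fixes every component, then $q_j\circ T=q_j$ for all $j$, and \ref{S} shows that $T$ is the identity.
\end{proof}

Now fix a chart $O$, with coordinates $y$ and branches $\psi_1,\dots,\psi_s$. Write $q_{aj}=q_j\circ\psi_a$. Let $A_0$ be the $\Q$-span of the competitor's quadratics $q'_1,\dots,q'_{J'}$ modulo constants.

\begin{lemma}[Separation]\label{lem:up}
Assume \ref{S}, and \ref{I} or \ref{N}. At some point of $O$ there is a chain over $y$ that starts with $(A_0,\emptyset)$ and whose last field contains the coordinates of all the $\psi_a$.
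\end{lemma}
\begin{proof}
Consider the circuit that first computes all $q'_k(y)$ and $e^{-q'_k(y)}$, and then computes $g(y)$. By Lemma~\ref{lem:circuit} it yields a chain over $y$ from $(A_0,\emptyset)$ to some pair $(A',B')$.

Under \ref{I}, we have $\psi_a=e_a\circ g$ on a smaller ball, for closed-form maps $e_a$. Append their circuits, and choose a point of this ball that is good for the enlarged circuit. Lemma~\ref{lem:circuit} gives the required chain.

Now assume \ref{N}, and take any point of $O$. Choose $m$ coordinates of $g$ that form a coordinate system $w$. By Lemma~\ref{lem:tight}(a), $(A',B')$ is tight over $w$, with the same field $K'=K_y(A',B')$.

For each $a$, the circuit of $f$ evaluated at $\psi_a$ gives a pair that is tight over $\psi_a$. Its field contains $w$, because $f\circ\psi_a=g$. So this pair is tight over $w$, with the same field. By Lemma~\ref{lem:tight}(c), the sum $(V,B)$ of these $s$ pairs is tight over $w$. Here $V$ is the exponent space of the system of branches. The field $K=K_w(V,B)$ contains every $\psi_a$, hence every $q_{aj}$, and by Theorem~\ref{thm:ax} it contains the entries of $\partial\psi_a/\partial w$. Let $A=V+\sum_{a,j}\Q q_{aj}$. The pair $(A,B)$ is tight by Lemma~\ref{lem:tight}(b), and every $u\in A$ lies in $K$.

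In the coordinates $w$, identity \eqref{eq:density} reads
\[
\rho:=p'(y)\,\Big|\det\frac{\partial y}{\partial w}\Big|=\sum_{a,j}\rho_{aj},\qquad
\rho_{aj}:=\kappa_j\,e^{-q_{aj}}\,\Big|\det\frac{\partial\psi_a}{\partial w}\Big|.
\]
The determinants have constant sign, so the absolute values are analytic. The first expression for $\rho$ lies in $K'$, which is closed under $\partial/\partial w_i$. The second lies in $K_w(A,B)$. By Lemma~\ref{lem:tight}(c),
\[
\rho\in L:=K_w(A\cap A',B\cap B').
\]

By \ref{N}, there is a $\Q$-linear map $\chi:A\to\Q$ that vanishes on $V$ and takes distinct values at the $q_{aj}$. Let $\delta$ be the derivation given by Lemma~\ref{lem:tight}(d). It annihilates the generators $w$, $u$ and $\Phi(b)$ of $L$, since these lie in $K$, and it multiplies each generator $e^u$ by a constant. So it preserves the field they generate. It also preserves $L$, as one sees by differentiating minimal polynomials. Therefore
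\[
\delta^k\rho=\sum_{a,j}\big(-\chi(q_{aj})\big)^k\rho_{aj}\in L\qquad\text{for all }k\ge0 .
\]
Inverting a Vandermonde matrix gives $\rho_{aj}\in L\subseteq K'$ for every $a$ and $j$.

Taking ratios cancels the determinants and shows that $e^{q_{aj}-q_{a1}}\in K'$. By Lemma~\ref{lem:tight}(b), we can extend the chain over $y$ by adjoining the germs $q_{aj}-q_{a1}$ one at a time. By Lemma~\ref{lem:S}(a) with $r=(1,\dots,1)$, the coordinates of $\psi_a$ are algebraic over these germs. They therefore belong to the last field.
\end{proof}

\begin{lemma}[Descent]\label{lem:down}
Assume \ref{S}. If there is a chain as in Lemma~\ref{lem:up}, then every $\psi_a$ is affine.
\end{lemma}
\begin{proof}
Write the chain as $(A_i,B_i)$, $0\le i\le N$, and let $K_i=K_y(A_i,B_i)$. Suppose that $K_i$ contains the coordinates of all the $\psi_a$, as it does for $i=N$. We claim that
\begin{equation}\label{eq:inA}
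q_{aj}\in A_i\qquad\text{for all }a,j .
\end{equation}
Let $\tau_{aj}$ be the $(a,j)$ term of \eqref{eq:density}. By Theorem~\ref{thm:ax}, $\tau_{aj}$ is $e^{-q_{aj}}$ times an element of $K_i$. Also $p'\in K_0\subseteq K_i$. Take any $\Q$-linear $\chi:A_i+\sum_{a,j}\Q q_{aj}\to\Q$ vanishing on $A_i$, and let $\delta$ be as in Lemma~\ref{lem:tight}(d). Then
\[
0=\delta^2p'=\sum_{a,j}\chi(q_{aj})^2\,\tau_{aj}.
\]
Every $\tau_{aj}$ is positive at the base point, so every $\chi(q_{aj})$ vanishes. Since $\chi$ was arbitrary, \eqref{eq:inA} follows.

Suppose $i\ge1$, and write $A_i=A_{i-1}+\Q u$. Fix $a$. By \eqref{eq:inA} there is $r\in\Q^J$ with $q_{aj}-r_ju\in A_{i-1}$ for all $j$. Hence $\sum_jc_jq_{aj}\in K_{i-1}$ whenever $c^Tr=0$. By Lemma~\ref{lem:S}(a), the coordinates of $\psi_a$ are algebraic over $K_{i-1}$, so they lie in $K_{i-1}$.

By downward induction, \eqref{eq:inA} holds for $i=0$. Thus each $q_{aj}$ is a polynomial in $y$ of degree at most two near the base point, and on all of $O$ by analyticity. Lemma~\ref{lem:S}(b) completes the proof.
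\end{proof}

\subsection{Proofs of the results on the prior}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemmas~\ref{lem:up} and~\ref{lem:down}, each $\psi_a$ is an invertible affine map. We finish with the counting argument of \citet{kivva2022}. Both sides of \eqref{eq:density} now extend analytically to $\R^m$, so they agree everywhere. The left side has integral $1$ and the right side has integral $s$. Hence $s=1$, and the identity says that $\psi_\sharp P'=P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (d)]
Lemma~\ref{lem:chart} gives $m=m'$ and, since $\Inj(g)$ has nonempty interior, at least one chart. Take $h=\psi^{-1}$ from Theorem~\ref{thm:local}. This proves (a).

For (d), let $M$ be the linear part of $h$. All the matrices $M\Sigma_jM^T$ are diagonal, so $M\Sigma_i\Sigma_j^{-1}M^{-1}$ is diagonal. For the indices in \ref{P2}, its eigenvalues are distinct and the columns of $M$ are eigenvectors. So each column of $M$ is a multiple of a standard basis vector.
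\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Lemma~\ref{lem:chart} gives $m=m'$. In a chart, the $\psi_a$ are analytic and locally semialgebraic, so their germs lie in $K_y(0,\emptyset)$. Apply Lemma~\ref{lem:tight}(d) to the span of all $q_{aj}$ and $q'_k$, with a map $\chi$ that separates their distinct classes modulo constants. Apply the powers of $\delta$ to \eqref{eq:density} and invert a Vandermonde matrix. This shows that the identity holds separately for the terms in each class.

All terms are positive, so each $q_{1j}$ has the class of some $q'_k$. The classes of $q_{11},\dots,q_{1J}$ are distinct, so $J\le J'$. By symmetry $J=J'$. If both decoders are injective, then $s=1$ and the terms on the two sides of \eqref{eq:density} agree one by one, up to a permutation. Dividing by their sum gives the posterior probabilities. The charts cover almost every $y$.
\end{proof}

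\section{Identifiability of $f$}
\label{app:f}

Let $\mathcal T$ be the set of invertible affine maps $T$ with $T_\sharp P'=P$. By Theorem~\ref{thm:local}, on each chart $g=f\circ T$ for some $T\in\mathcal T$. By Lemma~\ref{lem:S}(c), $\mathcal T$ is finite. It remains to show that one map serves for all charts. Using asymmetry of the prior in place of continuity follows \citet{wu2026}, and the reflection argument adapts one of \citet{kivva2022}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $\mathcal T=\{h^{-1}\}$, and the charts cover almost all of $\Inj(g)$. The statement about distinct weights is Lemma~\ref{lem:S}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The union of the charts is dense, so the finitely many closed sets $C_T=\{y:g(y)=f(Ty)\}$ cover $\R^m$. Since $f$ is injective, $Ty=T'y$ on $C_T\cap C_{T'}$. Let $H$ be the union of the proper affine subspaces $\{y:Ty=T'y\}$ over distinct $T,T'\in\mathcal T$. Each $y\notin H$ lies in exactly one $C_T$, and this $T$ is locally constant in $y$.

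Suppose it is not constant. Finitely many affine subspaces of codimension at least two do not disconnect $\R^m$. So there is a ball that meets $H$ in a single hyperplane through its centre, with different maps $T$ and $T'$ on the two sides. They agree on the hyperplane. The map $R=(T')^{-1}T$ fixes this hyperplane pointwise and is not the identity. It has finite order, since it preserves $P'$, an affine image of $P$. It is therefore an affine reflection, and exchanges the two sides. For $y$ near the centre on the side of $T$, we get $Ry\neq y$ and
\[
g(Ry)=f(T'Ry)=f(Ty)=g(y).
\]
This contradicts injectivity of $g$. Hence one $C_T$ contains $\R^m\setminus H$, and so equals $\R^m$. Take $h=T^{-1}$.
\end{proof}

\section{Genericity of the assumptions}
\label{app:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We use the natural parameters $(\Sigma_j^{-1},\Sigma_j^{-1}\mu_j)_{j\le J}$. In each of the four families they range over an open subset of a vector space, and the change of parameters preserves null sets. Modulo constants, $q_j$ depends linearly on them.

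(a) With a shared covariance, the means affinely span $\R^m$ almost everywhere. With multiples of the identity, the $q_j$ almost everywhere span the $(m+1)$-dimensional space generated by $|z|^2,z_1,\dots,z_m$ modulo constants. In both cases each $z_i$ is an affine function of the $q_j$, so \ref{S} holds.

Now let the covariances be diagonal or unrestricted. The resultant of the quadratic parts of $q_1,\dots,q_m$ is a polynomial in the parameters. It is not identically zero, since it is nonzero at $z_1^2,\dots,z_m^2$. So, almost everywhere, these quadratic parts have no common zero in $\CC^m\setminus\{0\}$. By the Nullstellensatz, the homogeneous ideal they generate then contains all monomials of some degree $D$. Induction on the degree shows that the monomials of degree less than $D$ generate $\R[z]$ as a module over $\R[q_1,\dots,q_m]$. This gives the integrality in \ref{S}.

In particular, $\R(z)$ is a finite extension of $k=\R(q_1,\dots,q_m)$. Two distinct $k$-embeddings of $\R(z)$ into an algebraic closure differ on some $z_i$. Fix the quadratic part of $q_{m+1}$. The linear coefficients for which the two embeddings agree on $q_{m+1}$ lie in a proper affine subspace of $\R^m$. Outside finitely many such subspaces, $q_{m+1}$ separates all the embeddings, and so $k(q_{m+1})=\R(z)$. Fubini's theorem gives (a).

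(b) A violation of \ref{N} persists when a system of branches is restricted or reparametrized. We may thus assume that $O$ is a ball with rational centre and radius, that $\psi_1$ is the identity, and that each $\psi_a(O)$ lies in such a ball $D_a$ on which $f$ is injective. Then $\psi_a=(f|_{D_a})^{-1}\circ f$, so only countably many systems need to be considered. Each has a countable exponent space $V$.

Fix a system and indices $(a,j)\ne(a',j')$. The class of $q_j\circ\psi_a-q_{j'}\circ\psi_{a'}$ modulo constants is a linear function of the natural parameters, and we claim that this function is not zero. If $j\ne j'$, or if $\psi_a-\psi_{a'}$ is not constant, it changes with the linear coefficients of $q_j$. Otherwise $j=j'$ and $\psi_a-\psi_{a'}$ is a constant $c\ne0$. The class is then that of $c^T\Sigma_j^{-1}\psi_{a'}$, which is not constant. This proves the claim. The parameters for which the class belongs to $V$ therefore lie in countably many proper affine subspaces, and form a null set.

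(c) Here $s=1$. There are countably many rational combinations of the exponents, and countably many balls with rational centre and radius. Each combination agrees on each ball with at most one polynomial. These polynomials form the required set.
\end{proof}

\end{document}
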